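\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}
\usepackage{amsthm}
\usepackage{amsfonts}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\pf}{\noindent{\bf Proof}\quad}
\newcommand{\epf}{\hfill$\Box$\vspace{3mm}}

\begin{document}
\title{On the First Hypothesis of L. I. Rozonoer and the Existence of
an Optimal Synthesis without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Consider an optimal control problem with a
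finite horizon. Assume that the dynamics grow at most linearly and the
running cost is locally bounded below, or that the cost is coercive.
We prove that a single feedback law generates an optimal control under
\emph{every} initial datum for which an optimal control exists, and
that the resulting trajectories form a time-dependent semiflow. No
convexity, compactness or continuity of the data is needed. The proof
uses the axiom of choice, and the feedback is only asserted to be
measurable along the selected trajectories. A smooth example shows that
these trajectories cannot always depend on the initial data in a Borel
way. For problems of class $C^1$ in the state, with linear growth and a
compact control domain, we deduce a corrected form of Rozonoer's first
hypothesis, which is a necessary and sufficient condition for the
existence of optimal controls under all initial data. We also show that
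no notion of continuous solution of the Bellman equation defined by a
pointwise Borel condition can make the original hypothesis true.

\section{Introduction}

This paper concerns the following problem.

\vskip 2mm

\noindent{\bf OCP} {\it Given an initial datum
$a=(x^0,\tau)\in\R^n\times[t_0,T]$, minimize
\begin{equation}
\int_\tau^T F(x,u,t)\,dt+g(x(T))
\end{equation}
over the solutions of
\begin{equation}\label{system}
\dot x=f(x,u,t),\qquad u(t)\in U,\qquad x(\tau)=x^0 .
\end{equation}}

Here $U\subseteq\R^m$ is any nonempty set. The functions $F$ and $g$
may take the value $+\infty$, so that constraints can be included. A
\emph{process} is a pair $(x(\cdot),u(\cdot))$ such that $x$ is
absolutely continuous, $u$ is Lebesgue measurable, (\ref{system}) holds
(the differential equation almost everywhere), the running cost is
integrable, and $g(x(T))<+\infty$. The Bellman function $V(a)$ is the
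infimum of the costs of the processes starting at $a$. We write $D$ for
the set of initial data under which an optimal process exists.

L. I. Rozonoer \cite{R1,R} considered the case where $g=0$ and $F$ is
finite. The control Hamiltonian is then
\begin{equation}
\sH(x,p,u,t):=\langle p,f(x,u,t)\rangle-F(x,u,t),
\end{equation}
and the Hamilton-Jacobi-Bellman equation reads
\begin{equation}\label{hjb}
-W_\tau+\sup_{u\in U}\sH(x,-W_x,u,\tau)=0,\qquad W(x,T)=0 .
\end{equation}

\begin{definition}[\cite{R}]\label{ext}
A continuous function $W$ with $W(\cdot,T)=0$ is an extended solution
of (\ref{hjb}) if to each $(x,\tau)$ there correspond $p^*\in\R^n$ and
a maximizer $u^*\in U$ of $\sH(x,p^*,\cdot,\tau)$ such that
\[
-p^*\in\partial_+W_x(x,\tau),\qquad
\sH(x,p^*,u^*,\tau)\in\partial_+W_\tau(x,\tau).
\]
Here $\partial_+W_x$ and $\partial_+W_\tau$ are the partial
superdifferentials.
\end{definition}

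The first of his three hypotheses is the following.

\begin{hypothesis}
Optimal controls exist under all initial data if and only if
(\ref{hjb}) has an extended solution.
\end{hypothesis}

H. Wu \cite{Wu} proved that $V$ is an extended solution when $U$ is
compact and the data satisfy some semiconcavity conditions. He also
gave an example in which $V$ is a classical solution and optimal
controls fail to exist. Thus {\bf Hypothesis 1} is false, and one asks
what should replace it.

Definition \ref{ext} does not require the maximizer $u^*(x,\tau)$ to
generate any trajectory. If this requirement is added, sufficiency
becomes a matter of verification. Necessity, however, becomes the
\emph{synthesis problem}, which goes back to \cite[Ch.~I]{PBGM}: can
optimal controls, known to exist for each initial datum separately, be
produced by one feedback law?

\begin{definition}\label{syn}
An optimal synthesis consists of a map $k:D\to U$ and, for each
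$a=(x^0,\tau)\in D$, an optimal process $(x_a,u_a)$ starting at $a$,
such that for all $t\in[\tau,T]$
\begin{equation}\label{memoryless}
u_a(t)=k(x_a(t),t),\qquad x_{(x_a(t),t)}=x_a|_{[t,T]} .
\end{equation}
\end{definition}

This is the memoryless notion of synthesis used by Piccoli and Sussmann
\cite{PS}. Syntheses with a stratified structure were studied by
Boltyanskii \cite{Bo} and constructed by Brunovsk\'y \cite{Br} under
analyticity and other structural assumptions. The general existence
method is that of Krylov \cite{Kr}; see \cite{ENJ} for control problems
and \cite{CK} for deterministic semiflows. It minimizes countably many
integral functionals in succession, and it needs the set of optimal
trajectories from each point to be compact. This holds under the usual
convexity conditions. In that setting, optimal trajectories were also
characterized by set-valued feedback maps \cite{Be,Fr}. Without
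convexity, optimal controls may still exist (see \cite{Ce,CDZ}), but
the set of optimal trajectories need not be closed. Krylov's method,
applied to the relaxed problem, may then select a sliding regime that
no control generates. We know of no earlier general theorem that covers
all initial data without compactness.

Our main result, Theorem \ref{main}, states that an optimal synthesis
exists under a growth condition alone. It covers, in particular, the
time-optimal problem for any autonomous system with linear growth. The
theorem is not constructive. Each control $u_a$ is measurable, but we
do not claim that $k$ is measurable in $(x,t)$, or that the closed-loop
system has only one solution.

We choose trajectories one at a time and let each new one follow an
older one after meeting it. Giving priority by a well-ordering is a
familiar device; see \cite{Z} for memoryless strategies in discrete
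time, and also \cite{HT}. In continuous time it is not enough. A new
trajectory may meet infinitely many older ones at a decreasing sequence
of times, so that there is no first meeting. Our contribution is a way
of choosing the older trajectories which guarantees that the
construction can always be continued.

The plan is as follows. Section 2 proves a selection theorem for
families of paths in an arbitrary set. Section 3 derives the existence
of an optimal synthesis. Section 4 treats {\bf Hypothesis 1}. First, a
corrected form is proved for problems of class $C^1$ in the state, with
linear growth and compact $U$. Second, a smooth example shows that a
Borel synthesis need not exist, and that no pointwise Borel condition
on a continuous function can characterize existence under all initial
data. Section 5 contains the conclusions.

\section{On the selection of trajectories}

\subsection{Some preparations}

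Let $X$ be a set. In this section the time interval is $[0,1]$, and a
\emph{path} is a map $\gamma:[\tau,1]\to X$ with $\tau\in[0,1]$. For
$t\in[\tau,1]$ we write
\[
\gamma[t]:=(\gamma(t),t),\qquad \gamma^t:=\gamma|_{[t,1]} .
\]
The path starts at $\gamma[\tau]$, and its graph is the set of all
$\gamma[t]$. Two paths are \emph{compatible} if $\gamma(t)=\eta(t)$
implies $\gamma^t=\eta^t$.

Let $\cS$ be a family of paths. Denote by $\cS(a)$ the set of its paths
starting at $a$, and by $D$ the set of all $a$ with
$\cS(a)\ne\emptyset$. We need three assumptions.

\begin{description}
\item[(S1)] If $\gamma\in\cS$, then $\gamma^t\in\cS$ for every $t$ in
its domain.
\item[(S2)] If $\gamma\in\cS$ and $\eta\in\cS(\gamma[t])$, then the
path which follows $\gamma$ until time $t$ and $\eta$ afterwards
belongs to $\cS$.
\item[(S3)] Let $a=(x,\tau)$, and let $(l_j,r_j)\subseteq[\tau,1]$,
$j\ge0$, be a decreasing sequence of nonempty open intervals whose
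lengths tend to $0$. Let $\zeta_j\in\cS(a)$ satisfy
$\zeta_{j+1}=\zeta_j$ outside $(l_j,r_j)$. Then some $\zeta\in\cS(a)$
satisfies $\zeta=\zeta_j$ outside $(l_j,r_j)$ for every $j$.
\end{description}

\noindent{\bf Remark 2.1.}\quad In {\bf (S3)} the sequence is
eventually constant near every time except possibly one. So
{\bf (S3)} does not ask $\cS$ to contain limits of rapidly oscillating
paths. This is why it can hold without convexity.

\vskip 3mm

For $t\in[0,1)$ and $j\ge0$, let $d_j(t)$ be the least integer multiple
of $2^{-j}$ which is strictly greater than $t$. Then $d_0(t)=1$ and
$d_j(t)\downarrow t$.

\begin{definition}
Let $\rho$ be a function from $D$ to the ordinals. The address of
$\gamma\in\cS$ at a time $t<1$ of its domain is the sequence
\begin{equation}
\ad(\gamma,t):=\big(\rho(\gamma[d_0(t)]),\ \rho(\gamma[d_1(t)]),\
\rho(\gamma[d_2(t)]),\ \dots\big).
\end{equation}
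The path $\gamma$ is $\rho$-minimal if, at every such time $t$,
\begin{equation}
\ad(\gamma,t)\le\ad(\eta,t)\qquad\text{for all }\eta\in\cS(\gamma[t]).
\end{equation}
\end{definition}

Sequences of ordinals, finite or infinite, are always compared
lexicographically. Every tail $\gamma^t$ of a $\rho$-minimal path is
$\rho$-minimal. For a general $\rho$ there need not be any
$\rho$-minimal path. We only use functions of the following kind.

Let $\alpha$ be an ordinal and let $(\gamma_\beta)_{\beta<\alpha}$ be
paths in $\cS$. Let $A_\alpha$ be the union of their graphs, and put
\begin{equation}\label{rank}
\rho_\alpha(b):=
\begin{cases}
\min\{\beta:\ b\text{ lies on the graph of }\gamma_\beta\},
 & b\in A_\alpha,\\
\alpha, & b\in D\setminus A_\alpha .
\end{cases}
\end{equation}
All points outside $A_\alpha$ have the same, largest, rank. On the
other hand,
\begin{equation}\label{inj}
\rho_\alpha(x,t)=\rho_\alpha(y,t)<\alpha\quad\Longrightarrow\quad x=y .
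\end{equation}

\begin{lemma}\label{extension}
Assume {\bf (S1)-(S3)}. Suppose that the paths $\gamma_\beta$,
$\beta<\alpha$, are pairwise compatible and $\rho_\alpha$-minimal. Then
for every $a\in D\setminus A_\alpha$ there is a $\rho_\alpha$-minimal
path $\zeta\in\cS(a)$ which is compatible with all $\gamma_\beta$.
\end{lemma}

\pf Write $A=A_\alpha$, $\rho=\rho_\alpha$ and $a=(x,\tau)$. For
$b\in A$, all paths $\gamma_\beta$ through $b$ have the same tail from
$b$, which we call $s_b$. The path $s_b$ is $\rho$-minimal, its graph
lies in $A$, and its tail from any of its points $b'$ is $s_{b'}$.

Suppose first that no path in $\cS(a)$ meets $A$, and take any
$\zeta\in\cS(a)$. By {\bf (S2)}, no path of $\cS$ starting on the graph
of $\zeta$ meets $A$. All the addresses to be compared are then equal
to $(\alpha,\alpha,\dots)$, so $\zeta$ has the required properties.

From now on suppose that some path in $\cS(a)$ meets $A$. Then
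$\tau<1$. By continuing this path with some $s_b$, we get a path in
$\cS(a)$ whose endpoint lies in $A$.

\vskip 2mm
\emph{Step 1. Bisection.} We construct paths $\zeta_j\in\cS(a)$ and
decreasing intervals $[l_j,r_j)\subseteq[\tau,1)$ with $r_j=d_j(l_j)$.
For a path $\eta\in\cS$ starting before time $r_j$, put
\[
w_j(\eta):=\big(\rho(\eta[r_0]),\dots,\rho(\eta[r_j])\big).
\]
If $t\in[l_j,r_j)$, then $d_i(t)=r_i$ for $i\le j$. Hence $w_j(\eta)$
consists of the first $j+1$ entries of $\ad(\eta,t)$, and the
minimality of $s_b$ gives
\begin{equation}\label{redirect}
w_j(s_b)\le w_j(\eta)\qquad\text{whenever }
b=\eta[t]\in A,\quad t\in[l_j,r_j).
\end{equation}
The construction will maintain two properties:
\begin{description}
\item[(P1)] $b_j:=\zeta_j[r_j]\in A$, and $\zeta_j$ follows $s_{b_j}$
from time $r_j$ on;
\item[(P2)] $w_j(\zeta_j)\le w_j(\eta)$ for all
$\eta\in\cS(\zeta_j[l_j])$.
\end{description}

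Put $l_0=\tau$ and $r_0=1$, and choose $\zeta_0\in\cS(a)$ with the
least value of $\rho(\zeta_0[1])$. Then {\bf (P1)} and {\bf (P2)} hold
for $j=0$. Given $\zeta_j$, $l_j$ and $r_j$, put $m_j=r_j-2^{-j-1}$.

\vskip 2mm
\emph{Case 1: $l_j<m_j$, and there is $\eta\in\cS(\zeta_j[l_j])$ with
$w_j(\eta)=w_j(\zeta_j)$ and $\eta[m_j]\in A$.}

Choose such an $\eta$ with the least value of $\rho(\eta[m_j])$, and
replace its tail from time $m_j$ by $s_{\eta[m_j]}$. This replacement
does not increase $w_j(\eta)$, by (\ref{redirect}), and cannot decrease
it, by {\bf (P2)}. Let $\zeta_{j+1}$ follow $\zeta_j$ until $l_j$ and
$\eta$ afterwards. Put $l_{j+1}=l_j$, so that $r_{j+1}=m_j$. By the
choice of $\eta$, both properties hold for $j+1$.

The last entries of $w_j(\zeta_{j+1})$ and $w_j(\zeta_j)$ are equal and
less than $\alpha$. By (\ref{inj}), both paths pass through $b_j$, and
both follow $s_{b_j}$ afterwards. Thus $\zeta_{j+1}=\zeta_j$ outside
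$(l_j,r_j)$.

\vskip 2mm
\emph{Case 2: otherwise.}

Put $\zeta_{j+1}=\zeta_j$ and $l_{j+1}=\max\{l_j,m_j\}$, so that
$r_{j+1}=r_j$. Then {\bf (P1)} is unchanged. The last entry of
$w_{j+1}$ repeats that of $w_j$. Moreover, every path in
$\cS(\zeta_j[l_{j+1}])$ is a tail of a path in $\cS(\zeta_j[l_j])$, by
{\bf (S1)} and {\bf (S2)}. So {\bf (P2)} holds for $j+1$.

In this case we also have the following property:
\begin{description}
\item[(P3)] if $l_j\le t<l_{j+1}$, $\eta\in\cS(\zeta_j[t])$ and
$w_j(\eta)=w_j(\zeta_j)$, then $\eta[t']\notin A$ for all
$t'\in[t,m_j]$.
\end{description}
Indeed, here $l_j<m_j=l_{j+1}$. Suppose that $b=\eta[t']\in A$. Follow
$\zeta_j$ on $[l_j,t]$, then $\eta$ on $[t,t']$, and then $s_b$. The
resulting path lies in $\cS(\zeta_j[l_j])$ and is in $A$ at time $m_j$.
By (\ref{redirect}) and {\bf (P2)}, its value of $w_j$ is
$w_j(\zeta_j)$. This would put us in Case 1.

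\vskip 2mm
\emph{Step 2. The limit.} Since $r_j-l_j\le2^{-j}$, assumption
{\bf (S3)} gives $\zeta\in\cS(a)$ with $\zeta=\zeta_j$ outside
$(l_j,r_j)$ for every $j$. In particular,
\[
\zeta[l_j]=\zeta_j[l_j],\qquad w_j(\zeta)=w_j(\zeta_j).
\]
By {\bf (S1)}, {\bf (S2)} and {\bf (P2)}, it follows that
\begin{equation}\label{coarse}
w_j(\zeta)\le w_j(\eta)\qquad\text{for all }t\in[l_j,r_j),\quad
\eta\in\cS(\zeta[t]).
\end{equation}
We must check, for each $t\in[\tau,1)$, that $\ad(\zeta,t)$ is least
among the addresses of paths in $\cS(\zeta[t])$, and that
$\zeta^t=s_{\zeta[t]}$ if $\zeta[t]\in A$. There are three
possibilities.

(a) \emph{$t\ge r_j$ for some $j$.} By {\bf (P1)}, $\zeta[t]\in A$ and
$\zeta^t=s_{\zeta[t]}$. Both claims follow.

(b) \emph{$l_j\le t<l_{j+1}$ for some $j$.} Then Case 2 occurred at
step $j$, and $\zeta=\zeta_{j+1}=\zeta_j$ on $[\tau,m_j]$. By
{\bf (P3)} applied to $\zeta^t$, we have $\zeta[t]\notin A$. Let
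$\eta\in\cS(\zeta[t])$. If the inequality (\ref{coarse}) is strict,
then $\ad(\zeta,t)<\ad(\eta,t)$. Otherwise {\bf (P3)} applies to
$\eta$. Since $d_i(t)\in(t,m_j]$ for $i>j$, all the remaining entries
of $\ad(\eta,t)$ have the largest possible value $\alpha$. So again
$\ad(\zeta,t)\le\ad(\eta,t)$.

(c) \emph{$t\in[l_j,r_j)$ for all $j$.} Then (\ref{coarse}) holds for
all $j$, which proves the first claim. Suppose that $b=\zeta[t]\in A$.
The paths $\zeta^t$ and $s_b$ both have the least address at time $t$,
so their addresses are equal. All the entries are less than $\alpha$,
and (\ref{inj}) gives $\zeta(r_j)=s_b(r_j)$. By {\bf (P1)}, the two
paths coincide on $[r_j,1]$. Since $r_j\downarrow t$ and they agree at
$t$, we get $\zeta^t=s_b$.
\epf

\subsection{The selection theorem}

\begin{theorem}\label{selection}
Assume {\bf (S1)-(S3)}, and let $\gamma_0\in\cS$. There is a
transfinite sequence $(\gamma_\alpha)$ of pairwise compatible paths in
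$\cS$, beginning with $\gamma_0$, whose graphs cover $D$. Consequently,
one can choose $s_a\in\cS(a)$ for all $a\in D$ so that
\begin{equation}\label{semiflow}
(s_a)^t=s_{s_a[t]}\qquad\text{for every $t$ in the domain of }s_a .
\end{equation}
\end{theorem}

\pf We choose $\gamma_\alpha$ by transfinite recursion, so that it is
$\rho_\alpha$-minimal and compatible with all the earlier paths. Since
$\rho_0\equiv0$, the given path $\gamma_0$ is $\rho_0$-minimal.

Suppose that $\gamma_\beta$ has been chosen for all $\beta<\alpha$,
where $\alpha$ is a successor or a limit ordinal. By (\ref{rank}),
$\rho_\beta=\min\{\rho_\alpha,\beta\}$. So $\rho_\alpha\ge\rho_\beta$
everywhere, with equality on the graph of $\gamma_\beta$. Passing from
$\rho_\beta$ to $\rho_\alpha$ therefore leaves the addresses of
$\gamma_\beta$ unchanged and does not decrease those of any other path.
Hence every $\gamma_\beta$ is $\rho_\alpha$-minimal.

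If $A_\alpha\ne D$, choose $a\in D\setminus A_\alpha$ and take
$\gamma_\alpha$ from Lemma \ref{extension}. Each step adds a new point
of the set $D$, so the recursion ends with $A_\alpha=D$. Finally, let
$s_a$ be the common tail from $a$ of the chosen paths through $a$. Then
(\ref{semiflow}) follows from compatibility.
\epf

\section{On the optimal synthesis}

\subsection{Main results}

We return to {\bf OCP}. In this section $f$, $F$ and $g$ are arbitrary
functions. We also allow $t_0=-\infty$, with finite initial times. Put
$F^-=\max\{-F,0\}$. The only assumption is the following.

\begin{description}
\item[(H)] For each $a=(x^0,\tau)\in D$, the functions
$\|\dot x(t)\|+F^-(x(t),u(t),t)$, where $(x,u)$ ranges over the optimal
processes starting at $a$, are uniformly integrable on $[\tau,T]$.
\end{description}

\noindent{\bf Remark 3.1.}\quad Each of the following conditions, with
some constant $M$, implies {\bf (H)}.
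\begin{description}
\item[(H1)] $\|f(x,u,t)\|\le M(1+\|x\|)$, and $F$ is bounded below,
uniformly in $u\in U$, on bounded sets of $(x,t)$.
\item[(H2)] $g\ge-M$ and $F\ge\Theta(\|f\|)-M$, where $\Theta\ge0$ is
nondecreasing and $\Theta(r)/r\to+\infty$ as $r\to+\infty$.
\end{description}
For {\bf (H1)} this follows from Gronwall's inequality. Under
{\bf (H2)} the integrals of $\Theta(\|\dot x\|)$ are bounded by
$V(a)+M+M(T-\tau)$, and the criterion of de la Vall\'ee Poussin
applies.

\begin{theorem}\label{main}
Assume {\bf (H)}. Then {\bf OCP} has an optimal synthesis on the whole
set $D$. It can be chosen to contain any one prescribed optimal
process.
\end{theorem}

\pf Let $\cS$ be the family of all optimal trajectories. An increasing
homeomorphism takes the time interval onto $[0,1]$ or $(0,1]$, so
Section 2 applies once {\bf (S1)-(S3)} are checked.

Processes can be restricted and concatenated, and costs are additive.
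Hence a tail of an optimal process is optimal, and replacing it by
another optimal tail preserves optimality. This gives {\bf (S1)} and
{\bf (S2)}. It also shows that along every optimal process
\begin{equation}\label{dpp}
V(x(t),t)=g(x(T))+\int_t^T F(x(s),u(s),s)\,ds .
\end{equation}
Thus, if two optimal trajectories coincide on an interval, then both
their velocities and their running costs coincide almost everywhere on
it, whichever optimal controls are used.

To prove {\bf (S3)}, let $(x_j,u_j)$ be optimal processes starting at
$a=(x^0,\tau)$, with $x_{j+1}=x_j$ outside $(l_j,r_j)$. Let $\sigma$ be
the common limit of $l_j$ and $r_j$, and put
$L_j(t)=F(x_j(t),u_j(t),t)$. By the observation above, the sequences
$\dot x_j(t)$ and $L_j(t)$ are eventually constant for almost every
$t$. By {\bf (H)} and Vitali's theorem, $\dot x_j$ and $L_j^-$ converge
in $L^1$. So $x_j$ converges uniformly to an absolutely continuous
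function $x$, which equals $x_j$ outside $(l_j,r_j)$. In particular,
$x(\tau)=x^0$ and $x(T)=x_j(T)$.

For $t\ne\sigma$, put $u(t)=u_j(t)$, where $j$ is the first index with
$t\notin(l_j,r_j)$. Choose $u(\sigma)\in U$ arbitrarily. Then $u$ is
measurable, and almost everywhere
\[
\dot x(t)=f(x(t),u(t),t),\qquad F(x(t),u(t),t)=\lim_{j}L_j(t).
\]
Fatou's lemma, applied to the positive parts of $L_j$, shows that this
running cost is integrable and that
\[
\int_\tau^T F(x,u,t)\,dt\le\liminf_j\int_\tau^T L_j\,dt=V(a)-g(x(T)).
\]
Hence $(x,u)$ is optimal, and {\bf (S3)} holds.

Apply Theorem \ref{selection}, with the prescribed trajectory as
$\gamma_0$. For each $\gamma_\alpha$ choose an optimal control
$v_\alpha$ which generates it, taking the prescribed control for
$\alpha=0$. Let $\rho(x,t)$ be the least $\alpha$ with
$\gamma_\alpha(t)=x$, and define
\begin{equation}
k(x,t):=v_{\rho(x,t)}(t),\qquad x_a:=s_a,\qquad u_a(t):=k(x_a(t),t).
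\end{equation}
Then (\ref{memoryless}) holds. It remains to prove that $(x_a,u_a)$ is
an optimal process.

By compatibility, the function $t\mapsto\rho(x_a(t),t)$ is
nonincreasing. So its level sets are intervals, possibly single points.
There are only countably many of them: choosing a time in each gives a
strictly decreasing transfinite sequence of real numbers, and such a
sequence is countable. On the interval where the value is $\alpha$, we
have $x_a=\gamma_\alpha$ and $u_a=v_\alpha$. Therefore $u_a$ is
measurable, and almost everywhere
\[
\dot x_a=f(x_a,u_a,t),\qquad F(x_a,u_a,t)=-\frac{d}{dt}V(x_a(t),t).
\]
Since $x_a$ is an optimal trajectory, (\ref{dpp}) shows that
$V(x_a(t),t)$ is absolutely continuous. Integrating, we find that the
cost of $(x_a,u_a)$ is $V(a)$.
\epf

\subsection{Two consequences}

For time-optimal problems the feedback can be taken to depend on the
state alone, as in \cite{PBGM}.

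\begin{corollary}
Consider the system $\dot x=f(x,u)$, $u\in U$, where
$\|f(x,u)\|\le M(1+\|x\|)$, and any target $K\subseteq\R^n$. Let $D_0$
be the set of states from which a time-optimal control to $K$ exists.
There is a map $k_0:D_0\to U$ such that, from every $x^0\in D_0$, the
equation $\dot x=f(x,k_0(x))$ has a solution which reaches $K$ in the
least time and along which $k_0$ is measurable.
\end{corollary}

\pf Take $t_0=-\infty$, $T=0$ and $F=0$. Let $g=0$ on $K$ and
$g=+\infty$ elsewhere. Then {\bf (H1)} holds, and Theorem \ref{main}
gives a synthesis $k$. Let $\mathcal T(x)$ be the minimum time, and put
$k_0(x)=k(x,-\mathcal T(x))$ for $x\in D_0$. The selected trajectory
from $a=(x^0,-\mathcal T(x^0))$ is time-optimal, and so are its tails.
Hence $x_a(t)\in D_0$ and $\mathcal T(x_a(t))=-t$, which gives
$u_a(t)=k_0(x_a(t))$.
\epf

\begin{corollary}
Let $G(x,t)$ be arbitrary subsets of
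$\{v\in\R^n:\|v\|\le M(1+\|x\|)\}$. Suppose that $\dot x\in G(x,t)$ has
an absolutely continuous solution on $[\tau,T]$ under every initial
datum $(x^0,\tau)$. Then solutions $\Phi(\cdot\,;x^0,\tau)$ can be
chosen so that
\[
\Phi(t;\Phi(s;x^0,\tau),s)=\Phi(t;x^0,\tau),\qquad \tau\le s\le t\le T .
\]
\end{corollary}

\pf Take $U=\R^n$, $f=u$ and $g=0$. Let $F=0$ if $u\in G(x,t)$ and
$F=+\infty$ otherwise. The optimal trajectories are exactly the
solutions of the inclusion. Gronwall's inequality gives {\bf (H)}, so
Theorem \ref{main} applies.
\epf

\section{On Hypothesis 1}

In this section $t_0$ is finite and $g=0$. We make the usual
assumptions of the maximum principle.

\begin{description}
\item[(A)] $U$ is compact; $f$, $F$, $f_x$ and $F_x$ are finite and
continuous; and $\|f(x,u,t)\|\le M(1+\|x\|)$.
\end{description}

They imply {\bf (H1)}. By Gronwall's inequality, they also imply that
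$V$ is locally Lipschitz continuous.

\subsection{A necessary and sufficient condition}

Put $H(x,p,t)=\max_{u\in U}\sH(x,p,u,t)$. As in \cite{Wu}, the
superdifferential $\partial_+W_{x,\tau}(x,\tau)$ is the set of all
$(\xi,q)$ such that
\[
W(y,s)\le W(x,\tau)+\langle\xi,y-x\rangle+q(s-\tau)
+o(\|y-x\|+|s-\tau|)
\]
as $(y,s)\to(x,\tau)$ within $\R^n\times[t_0,T]$.

\begin{definition}\label{real}
A locally Lipschitz function $W$ with $W(\cdot,T)=0$ is a realizable
extended solution of (\ref{hjb}) if there are maps
$p^*:\R^n\times[t_0,T]\to\R^n$ and $u^*:\R^n\times[t_0,T]\to U$ with
the following properties.
\begin{description}
\item[(i)] At every $(x,\tau)$, the value $u^*$ maximizes
$\sH(x,p^*,\cdot,\tau)$, and
\[
\big(-p^*,\ \sH(x,p^*,u^*,\tau)\big)\in\partial_+W_{x,\tau}(x,\tau).
\]
\item[(ii)] Under every initial datum there is a process with
$u(t)=u^*(x(t),t)$ almost everywhere.
\end{description}
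\end{definition}

By (i), such a function is an extended solution in the sense of
Definition \ref{ext}. The next lemma is a form of the known relation
between the maximum principle and dynamic programming \cite{Zh,CF}. We
include a proof because we need it at the initial time, rather than
almost everywhere.

\begin{lemma}\label{sens}
Assume {\bf (A)}. Let $(x,u)$ be an optimal process starting at
$(x^0,\tau)$, and let $p$ solve $\dot p=-\sH_x(x,p,u,t)$, $p(T)=0$.
Then
\[
\big(-p(\tau),\ H(x^0,p(\tau),\tau)\big)\in
\partial_+V_{x,\tau}(x^0,\tau).
\]
\end{lemma}

\pf Extend $u$ to $[t_0,\tau)$ by a constant maximizer of
$\sH(x^0,p(\tau),\cdot,\tau)$, and extend $x$ by the state equation.
Let $J(y,s)$ be the cost of the control $u|_{[s,T]}$ under the initial
datum $(y,s)$. Then $V\le J$, with equality at $(x^0,\tau)$. By
differentiable dependence on the initial state, $J_y$ exists and is
continuous in $(y,s)$, and $J_y(x^0,\tau)=-p(\tau)$. Put
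$\delta=\|y-x^0\|+|s-\tau|$. Then
\begin{align*}
J(y,s)&=J(x(s),s)-\langle p(\tau),y-x(s)\rangle+o(\delta)\\
&=J(x^0,\tau)-\langle p(\tau),y-x^0\rangle
+\int_\tau^s\sH(x(t),p(\tau),u(t),t)\,dt+o(\delta).
\end{align*}
Outside a null set, the integrand tends to $H(x^0,p(\tau),\tau)$ as
$t\to\tau$. For $t<\tau$ this follows from the choice of the extension.
For $t>\tau$ it follows from the maximum principle \cite{PBGM} and the
continuity of $x$, $p$ and $H$. Thus $J$ is differentiable at
$(x^0,\tau)$ with the stated gradient, and the lemma follows.
\epf

\begin{theorem}\label{hyp}
Assume {\bf (A)}. Optimal controls exist under all initial data if and
only if (\ref{hjb}) has a realizable extended solution $W$. In that
case $W=V$, and every process with $u(t)=u^*(x(t),t)$ almost everywhere
is optimal.
\end{theorem}

\pf \emph{Sufficiency.} Let $(x,u)$ be any process starting at
$(x^0,\tau)$. The function $t\mapsto W(x(t),t)$ is Lipschitz
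continuous. Consider a time $t\in(\tau,T)$ at which it is
differentiable and $\dot x=f(x,u,t)$. Applying the superdifferential
inequality on both sides of $t$ gives
\[
\frac{d}{dt}W(x(t),t)+F(x,u,t)
=\sH(x,p^*,u^*,t)-\sH(x,p^*,u,t)\ge0,
\]
where $p^*$ and $u^*$ are evaluated at $(x(t),t)$. By integration, the
cost of the process is at least $W(x^0,\tau)$, with equality if
$u(t)=u^*(x(t),t)$ almost everywhere. By (ii) such a process exists.
Hence $W=V$, and every such process is optimal.

\emph{Necessity.} Take the optimal synthesis of Theorem \ref{main},
which is now defined on all of $\R^n\times[t_0,T]$. For
$a=(x^0,\tau)$, let $p_a$ be the costate of $(x_a,u_a)$, and put
$p^*(a)=p_a(\tau)$. By (\ref{memoryless}), $p^*(x_a(t),t)=p_a(t)$.

Put $u^*(a)=k(a)$ if $k(a)$ maximizes $\sH(x^0,p^*(a),\cdot,\tau)$.
Otherwise let $u^*(a)$ be any maximizer. Lemma \ref{sens} gives (i)
with $W=V$. The maximum principle for $(x_a,u_a)$ shows that
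\[
u^*(x_a(t),t)=k(x_a(t),t)=u_a(t)\qquad\text{for almost every }t .
\]
This proves (ii).
\epf

\subsection{An example for Hypothesis 1}

One may ask whether the synthesis can be chosen Borel, and whether
condition (ii) can be replaced by a pointwise condition. Both answers
are negative, even for smooth data with $V\equiv0$.

Recall that coanalytic sets are the complements of analytic sets. Their
projections are called $\Sigma^1_2$ sets, and the complements of these
are called $\Pi^1_2$ sets. We use three classical facts; see
\cite[Sections 14, 35 and 37]{Ke}.
\begin{description}
\item[(F1)] Every analytic subset of $\R^d$ is the projection of a
$G_\delta$ subset of $\R^d\times[0,1]$.
\item[(F2)] There are two disjoint coanalytic subsets of $\R$ which
cannot be separated by a Borel set.
\item[(F3)] Some $\Pi^1_2$ subset of $\R$ is not a $\Sigma^1_2$ set.
\end{description}

\noindent{\bf Example.} Let $B\subseteq\R^2\times[0,1]$ be a $G_\delta$
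set, whose points we write as $(z,c,\lambda)$. Write
$B=\bigcap_{j\ge1}O_j$, where the sets $O_j\subseteq\R^3$ are open and
decreasing. We may assume that $O_j$ contains $\R^2\times(0,1/j)$,
since adding these strips does not change the intersection. Choose a
$C^\infty$ function $\psi:\R^4\to[0,1]$ such that
\begin{equation}\label{psi}
\{\psi>0\}=\bigcup_{j\ge1}O_j\times(1/j,+\infty).
\end{equation}

The number $z$ is a parameter of the problem, and the time interval is
$[0,1]$. The state is $(y,c)\in\R^5$, where
$y=(y_1,y_2)\in\mathbb C^2=\R^4$. All inner products are real. The
control is $u=(v,\mu,\lambda)$, with
\[
v=(v_1,v_2)\in\mathbb C^2,\qquad\|v\|=1,\qquad\mu,\lambda\in[0,1].
\]
The system is $\dot y=v$, $\dot c=0$, and the running cost is
\begin{equation}\label{cost}
\begin{split}
F_z={}&\big(\langle y,v\rangle-\mu\,\psi(z,c,\lambda,t)\big)^2\\
&+\big(\langle y_1,v_1\rangle-\lambda\langle y,v\rangle\big)^2
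+\big(|y_1|^2-\lambda\|y\|^2\big)^2 .
\end{split}
\end{equation}
These data satisfy {\bf (A)} and are of class $C^\infty$ in all the
variables, including $z$.

\begin{proposition}\label{example}
For every $z$ we have $V\equiv0$. An optimal control exists under every
initial datum $(y^0,c,\tau)$ with $y^0\ne0$ or $\tau>0$. Under the
datum $(0,c,0)$, an optimal control exists if and only if
$(z,c,\lambda)\in B$ for some $\lambda$. Every optimal trajectory from
this datum satisfies $y(1)\ne0$ and
\begin{equation}\label{label}
\big(z,\ c,\ |y_1(1)|^2/\|y(1)\|^2\big)\in B .
\end{equation}
\end{proposition}

\pf Since $F_z\ge0$, any process of zero cost is optimal. If
$y^0\ne0$, such a process is given by
\[
y(t)=e^{i(t-\tau)/\|y^0\|}\,y^0,\qquad\mu=0,\qquad
\lambda=|y_1^0|^2/\|y^0\|^2 .
\]
By continuity, $V\equiv0$.

Let $y^0=0$ and $\tau<1$. Suppose that $\lambda\in[0,1]$ satisfies
$\psi(z,c,\lambda,t)>0$ for all $t>\tau$. Put
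$r(t)=\int_\tau^t\psi(z,c,\lambda,s)\,ds$, choose $\theta$ on
$(\tau,1]$ with $\dot\theta=\sqrt{1-\dot r^2}/r$, and let
\[
y(t)=r(t)e^{i\theta(t)}\big(\sqrt\lambda,\sqrt{1-\lambda}\big),\qquad
\mu(t)=r(t).
\]
Then $\|\dot y\|=1$, $y(t)\to0$ as $t\downarrow\tau$, and the three
terms of (\ref{cost}) vanish. By (\ref{psi}), a suitable $\lambda$
exists when $\tau>0$: take $j>1/\tau$ and $\lambda\in(0,1/j)$. When
$\tau=0$, any $\lambda$ with $(z,c,\lambda)\in B$ is suitable.

Conversely, consider an optimal process starting at $(0,c,0)$. Its cost
is zero. So $R=\|y\|^2$ and $R_1=|y_1|^2$ satisfy, almost everywhere,
\[
\dot R=2\mu\psi\ge0,\qquad\dot R_1=\lambda\dot R,\qquad R_1=\lambda R .
\]
Since $\|\dot y\|=1$, the function $y$ does not vanish on any interval.
As $R$ is nondecreasing, $R(t)>0$ for all $t>0$. The derivative of
$R_1/R$ vanishes almost everywhere on $(0,1]$. Hence $\lambda(t)$ is
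almost everywhere equal to the constant $\bar\lambda=R_1(1)/R(1)$, and
\[
0<R(t)\le2\int_0^t\psi(z,c,\bar\lambda,s)\,ds\qquad\text{for all }t>0 .
\]
Thus $\psi(z,c,\bar\lambda,\cdot)$ is positive at arbitrarily small
positive times. By (\ref{psi}), the point $(z,c,\bar\lambda)$ lies in
infinitely many $O_j$, and therefore in $B$.
\epf

\begin{theorem}\label{negative}
The following statements hold for problems of the above form.
\begin{description}
\item[(a)] There is a problem which has an optimal control under all
initial data, but for which no choice of optimal trajectories $x_a$
makes the map $a\mapsto x_a(T)$ Borel measurable.
\item[(b)] For every $\Pi^1_2$ set $P\subseteq\R$ there is a family
$(F_z)_{z\in\R}$ such that optimal controls exist under all initial
data if and only if $z\in P$.
\end{description}
\end{theorem}

\pf (a) Let $C_0$ and $C_1$ be the sets of {\bf (F2)}. By {\bf (F1)}
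and a rescaling, there are $G_\delta$ sets
$B_0\subseteq\R\times[0,1/3]$ and $B_1\subseteq\R\times[2/3,1]$ whose
projections are $\R\setminus C_0$ and $\R\setminus C_1$. Take
$B=\R\times(B_0\cup B_1)$ and any $z$. The two projections cover $\R$,
so optimal controls exist under all initial data.

Suppose that the endpoints could be chosen in a Borel way. Then
(\ref{label}) would give a Borel function $\lambda(c)$ with
$(c,\lambda(c))\in B_0\cup B_1$. The Borel set $\{c:\lambda(c)>1/2\}$
would contain $C_0$ and be disjoint from $C_1$, contrary to {\bf (F2)}.

(b) There is an analytic set $E\subseteq\R^2$ such that $z\in P$
exactly when $(z,c)\in E$ for all $c$. By {\bf (F1)}, choose $B$ with
projection $E$, and apply Proposition \ref{example}.
\epf

\begin{corollary}\label{nogo}
There is a family $(F_z)_{z\in\R}$ of the above form for which the set
of those $z$ that admit optimal controls under all initial data cannot
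be written as
\[
\{z:\ (z,W)\in C\text{ for some }W\in Y\},
\]
with $Y$ a Polish space and $C\subseteq\R\times Y$ coanalytic.
\end{corollary}

\pf Every set of this form is a $\Sigma^1_2$ set. Apply Theorem
\ref{negative}(b) to the set of {\bf (F3)}.
\epf

\noindent{\bf Remark 4.1.}\quad Take $Y=C(\R^5\times[0,1])$. Suppose
that a notion of generalized solution is defined by requiring, at every
$(x,\tau)$, a condition which is Borel in $(z,W,x,\tau)$. Then the
pairs $(z,W)$ such that $W$ is a solution form a coanalytic set. By
Corollary \ref{nogo}, {\bf Hypothesis 1} fails for every such notion.

\vskip 3mm

\noindent{\bf Remark 4.2.}\quad In the problem of Theorem
\ref{negative}(a), no Borel feedback can have, under every initial
datum, a closed-loop solution which is both unique and optimal. Indeed,
the pairs $(c,x(\cdot))$ which satisfy the closed-loop integral
equation from $(0,c,0)$ form a Borel set. By uniqueness this set would
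be the graph of a map, and that map would be Borel
\cite[Section 14]{Ke}. The proof of (a) excludes this.

\section{The conclusions}

Under the growth condition {\bf (H)}, open-loop and feedback controls
solve {\bf OCP} for exactly the same initial data, and one synthesis
serves all of these data. Convexity and compactness are not needed.
Under {\bf (A)}, this yields a true form of Rozonoer's first
hypothesis, with realizable extended solutions in place of extended
solutions. The example of Section 4.2 shows that the synthesis cannot
always be Borel, and that realizability cannot be replaced by a
pointwise Borel condition.

We have not decided whether {\bf (H)} can be dropped. Nor do we know
whether, under {\bf (A)}, the synthesis can always be chosen
universally measurable, or whether the map $u^*$ of Definition
\ref{real} can be chosen Borel when several closed-loop solutions are
allowed.

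\begin{thebibliography}{99}

\bibitem{Be} L. D. Berkovitz, Optimal feedback controls, {\it SIAM J.
Control Optim.} {\bf 27} (1989), 991--1006.

\bibitem{Bo} V. G. Boltyanskii, Sufficient conditions for optimality
and the justification of the dynamic programming method, {\it SIAM J.
Control} {\bf 4} (1966), 326--361.

\bibitem{Br} P. Brunovsk\'y, Existence of regular synthesis for general
control problems, {\it J. Differential Equations} {\bf 38} (1980),
317--343.

\bibitem{CF} P. Cannarsa and H. Frankowska, Some characterizations of
optimal trajectories in control theory, {\it SIAM J. Control Optim.}
{\bf 29} (1991), 1322--1347.

\bibitem{CK} J. E. Cardona and L. Kapitanski, Semiflow selection and
Markov selection theorems, {\it Topol. Methods Nonlinear Anal.}
{\bf 56} (2020), 197--227.

\bibitem{Ce} L. Cesari, {\it Optimization -- Theory and Applications},
Springer, New York, 1983.

\bibitem{CDZ} J.-M. Coron, L. Deng and X. Zhang, A Palais--Smale type
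condition for optimal control problems, arXiv:2610.13070, 2026.

\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e,
Compactification methods in the control of degenerate diffusions:
existence of an optimal control, {\it Stochastics} {\bf 20} (1987),
169--219.

\bibitem{Fr} H. Frankowska, Optimal trajectories associated with a
solution of the contingent Hamilton-Jacobi equation, {\it Appl. Math.
Optim.} {\bf 19} (1989), 291--311.

\bibitem{HT} C. S. Hardin and A. D. Taylor, A peculiar connection
between the axiom of choice and predicting the future, {\it Amer. Math.
Monthly} {\bf 115} (2008), 91--96.

\bibitem{Ke} A. S. Kechris, {\it Classical Descriptive Set Theory},
Springer, New York, 1995.

\bibitem{Kr} N. V. Krylov, On the selection of a Markov process from a
system of processes and the construction of quasi-diffusion processes,
{\it Math. USSR-Izv.} {\bf 7} (1973), 691--709.

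\bibitem{PS} B. Piccoli and H. J. Sussmann, Regular synthesis and
sufficiency conditions for optimality, {\it SIAM J. Control Optim.}
{\bf 39} (2000), 359--410.

\bibitem{PBGM} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze
and E. F. Mishchenko, {\it The Mathematical Theory of Optimal
Processes}, Interscience, New York, 1962.

\bibitem{R1} L. I. Rozonoer, Linear-quadratic optimization and some
general hypotheses on optimal control, {\it Math. Probl. Eng.} {\bf 5}
(1999), 275--289.

\bibitem{R} L. I. Rozonoer, Certain hypotheses in optimal control
theory and the relationship of the maximum principle with the dynamic
programming method, {\it Autom. Remote Control} {\bf 64} (2003),
1237--1240.

\bibitem{Wu} H. Wu, On certain hypotheses in optimal control theory and
the relationship of the maximum principle with the dynamic programming
method proposed by L. I. Rozonoer, arXiv:0801.0281, 2008.

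\bibitem{Zh} X. Y. Zhou, Maximum principle, dynamic programming, and
their connection in deterministic control, {\it J. Optim. Theory Appl.}
{\bf 65} (1990), 363--373.

\bibitem{Z} W. Zielonka, Infinite games on finitely coloured graphs
with applications to automata on infinite trees, {\it Theoret. Comput.
Sci.} {\bf 200} (1998), 135--183.

\end{thebibliography}

\end{document}
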